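# Lower Bounds for Quantics Approximation under Arbitrary Foldings and Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khoromskij's quantics method folds the samples of a function on an $N^d$-point grid into a $2\times\dots\times2$ tensor. It stores certain analytic functions to accuracy $\varepsilon=N^{-\gamma}$ with $O(d\log^2\varepsilon^{-1})$ numbers. We ask how much can be gained by using another grid, or another assignment of grid points to tensor entries.

We consider two explicit families of rational functions, analytic near $[0,1]^d$. We allow any folding of any grid that is sufficiently dense (for the max-norm) or sufficiently spread out (for the mean-square norm), provided that one folding serves the whole family. Suppose that $d$ and the order of the binary tensor are polynomially bounded in $\log\varepsilon^{-1}$. We prove that, for most members of each family, every tensor train approximation has rank $\Omega(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ and contains $\Omega(d\log^2\varepsilon^{-1}/\log\log\varepsilon^{-1})$ core entries. For one of the families, the dyadic folding attains this storage bound when $\varepsilon=N^{-\gamma}$.

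For $d=1$ and $N\ge\varepsilon^{-2}$, we construct a folding of the equidistant grid that reduces the maximal rank of the dyadic one by a factor of at least $2-o(1)$, and whose rank is optimal up to a constant. We also show that the worst-case rank bound $m+1$ for univariate polynomials of degree $m$ cannot be improved by any bijective folding of any sufficiently large grid.

*AMS Subject Classification:* 15A69, 41A46, 65F55

*Key words:* quantics folding, tensor train format, lower bounds, graded grids, maximal volume principle.

## 1 Introduction

### 1.1 Rank bounds in the quantics format

Quantics approximation reshapes a vector of length $q^L$ into a $q\times\dots\times q$ tensor by writing its index in base $q$. The tensor is then compressed, usually in the tensor train (TT) format [15]. The method is due to Oseledets [14] and Khoromskij [8].

It is proved in [8] that exponentials have quantics rank 1, and that polynomials of degree $m$ have TT rank at most $m+1$ (see also [5]). Approximation by exponential sums then gives the storage bound $O(d\log N\log\varepsilon^{-1})$ for certain analytic functions on an $N^d$-point grid. For $\varepsilon=N^{-\gamma}$ this is $O(d\log^2\varepsilon^{-1})$, a cost that [8, §1.4] suggests is nearly optimal.

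Later work has extended and refined the upper bounds. Ali and Nouy [1] treat classical smoothness classes, and singular functions are studied in [7, 11, 12]. Closest to our subject is Lindsey's result [9, Proposition 5] that the $\varepsilon$-rank of a univariate analytic function at depth $\ell$ is $O(1+\ell^{-1}\log\varepsilon^{-1})$.

These results use positional digits, whose order is a known design choice [6, 11, 17]. However, permutations of digits account for only $L!$ of the $(q^L)!$ ways to fold a vector. The grid is a further choice: Lemma 2.9 and Remark 2.10 of [8] show that special gradings reduce the rank of a Chebyshev polynomial to 2 and that of a Gaussian to 1.

A proof of optimality therefore has to cover all foldings and all grids. We know of no earlier bound of this kind for function related tensors. An analogous question, the size of decision diagrams of graphs under arbitrary vertex labelings, is studied in [13].

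### 1.2 Why one folding cannot suit a whole family

Let $Q=\{0,\dots,q-1\}$. A grid in $[0,1]$ together with a folding is simply a map $X:Q^D\to[0,1]$, and a function $\varphi$ is represented by the tensor $\varphi\circ X$.

A single function can be trivialized by the choice of $X$. For example, $1/(a+X)$ has rank 1 if the numbers $a+X(\omega)$, in lexicographic order, form a geometric progression. The following observation shows that two such functions already conflict.

**Proposition 1.1** *If the tensor $1/(a+X)$ has rank 1 for two different values $a>0$, then $X$ takes at most $qD$ values.*

*Proof.* Split the index into a prefix $u$ and a suffix $v$. Rank 1 implies
$$(a+X(u,v))(a+X(0,0))=(a+X(u,0))(a+X(0,v)).$$
The difference of the two sides is affine in $a$, so it vanishes identically. Hence $X(u,v)$ equals $X(u,0)$ or $X(0,v)$. Apply this with prefixes of length $1,2,\dots$, replacing the prefix by zeros until the first alternative occurs or only one digit remains. We find that $X(\omega)=X(0,\dots,0,\omega_c,0,\dots,0)$ for some $c$. ∎

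Thus low rank for a family of functions allows us to replace one side of the index by a fixed word without changing the grid point. This forces the grid to be small. Our main task is to extend the argument to higher ranks and to approximation. The number of fixed words must remain polynomial in the rank, or the resulting bound would not be sharp.

### 1.3 Outline of the main results

Throughout, $\log$ is the natural logarithm and
$$n:=\log\varepsilon^{-1}\ge2.$$
We use two families of functions on $[0,1]^d$:
$$f_a(x)=\frac1{a_0+(a_1x_1+\dots+a_dx_d)/d},\qquad a\in[1,2]^{d+1},\tag{1.1}$$
$$g_a(x)=\frac1d\sum_{k=1}^d\frac1{a_k+x_k},\qquad a\in[1,2]^d.\tag{1.2}$$
The first is of the type treated in [8, Lemma 2.12]. Both take values in $[1/4,1]$, so absolute and relative errors are comparable. The grid and the folding may depend on $\varepsilon$ and on the family, but not on $a$. As in [8], storage means the total number of entries in the cores or factors.

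The results are as follows.

- **Lower bound.** Let $q=2$, and let $d$ and the tensor order $D$ be at most $n^\kappa$, with $\kappa$ fixed. Suppose that the grid resolves the scale $n^{-C(\kappa)}$ in the sense of Definition 2.1. For small $\varepsilon$ and all $a$ outside a set of measure at most $1/(nD)$, every TT approximation of (1.1) or (1.2) has rank $\Omega(n/\log n)$ and storage $\Omega(dn^2/\log n)$. See Theorem 2.6 and Corollary 2.7.
- **Optimal storage.** Let $d\le n^\kappa$ and $N\ge\varepsilon^{-1/\gamma}$. Over all binary foldings of the equidistant grid, the optimal worst-case TT storage for (1.2) has order $d\log N+dn^2/\log n$. The dyadic folding attains it (Theorem 3.2).
- **Optimal rank.** For $d=1$ and $N\ge\varepsilon^{-2}$, the corresponding optimal maximal rank has order $1+n/\log(n\log N)$. It is attained by a new folding, whose rank is asymptotically at most half that of the dyadic folding (Theorem 3.3 and Remark 3.4).
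- **Polynomials.** The worst-case rank bound $m+1$ is optimal among all bijective foldings of sufficiently large univariate grids (Proposition 3.5).

The families have at most $d+1$ parameters, so counting parameters cannot give the lower bound. We use analytic continuation in $a$ instead. Section 2 proves the lower bound, and Section 3 contains the constructions and the application to polynomials.

## 2 Lower bounds in general quantics formats

### 2.1 General foldings and rank-structured representations

**Definition 2.1** *Let $q,D\ge2$ and $0<h\le1$. A folding is any map $X=(X_1,\dots,X_d):Q^D\to[0,1]^d$.*

*(A) It is $h$-dense if every point of $[0,1]^d$ is within max-distance $h$ of its image.*

*(B) It is $h$-spread if every axis-parallel cube of side $s\ge h$ contains $X(\omega)$ for at most a fraction $(9s)^{d/2}$ of the indices $\omega$.*

**Example 1.** Consider the $d$-fold product of any one of the grids
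$$\{j/N\},\qquad\Big\{\sin^2\frac{\pi j}{2(N-1)}\Big\},\qquad\{\sqrt{j/N}\},\qquad 0\le j<N.$$
These are the three types used in [8]. In each of them, an interval of length $s\in[1/N,1]$ contains at most $3N\sqrt s$ nodes. Every bijection from $Q^D$ onto the product grid is $h$-dense and $h$-spread with $h=N^{-1/2}$.

For a tensor $A$ on $Q^D$, we write
$$\|A\|_\infty=\max_\omega|A(\omega)|,\qquad \|A\|_2^2=q^{-D}\sum_\omega|A(\omega)|^2 .$$
The *unfolding at the cut* $c\in\{1,\dots,D-1\}$ is the matrix with row index $(\omega_1,\dots,\omega_c)$ and column index $(\omega_{c+1},\dots,\omega_D)$. For $p\in\{2,\infty\}$, let $r_c^{(p)}(A,\varepsilon)$ be the least rank of this unfolding among complex tensors $Y$ with $\|A-Y\|_p\le\varepsilon$.

A TT representation has the form $Y(\omega)=G_1(\omega_1)\cdots G_D(\omega_D)$, with matrices of size $r_{c-1}\times r_c$ and $r_0=r_D=1$. Its storage is $\sum_c q\,r_{c-1}r_c$. The least possible $r_c$ are the unfolding ranks of $Y$, and they are attained simultaneously [15]. The tensor chain (TC) format of [8] allows $r_0=r_D>1$ and takes the trace of the product. A canonical representation with $R$ rank-1 terms has storage $qDR$.

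### 2.2 Covering a matrix by few rows and columns

**Definition 2.2** *An entry $x_{ij}$ of a real matrix is $\delta$-covered by a set of rows $I_0$ and a set of columns $J_0$ if*
$$|x_{ij}-x_{\alpha j}|\le\delta\ \text{ for some }\alpha\in I_0,\qquad\text{or}\qquad|x_{ij}-x_{i\beta}|\le\delta\ \text{ for some }\beta\in J_0.$$
*The matrix is $(T,\delta)$-covered if one pair $I_0,J_0$ with $|I_0|,|J_0|\le T$ $\delta$-covers all its entries.*

Let $[x_{ij}]$ be a finite matrix with entries in $[0,1]$, and let $[b_{ij}]$ be any real matrix of the same size. To a set of positions $S=I'\times J'$ of *size* $\nu=|I'|=|J'|$ we attach
$$P_S(z):=\det\Big[\frac1{z-x_{ij}}+b_{ij}\Big]_{(i,j)\in S}\ \prod_{(i,j)\in S}(z-x_{ij}),\qquad P_\emptyset:=1.\tag{2.1}$$
This is a polynomial of degree at most $\nu^2$.

The next lemma is the central step. Its proof uses the maximal volume principle, familiar from cross approximation [4, 16], in the form of a barycentric spanner [2]. We apply that principle in the space of polynomials spanned by the $P_S$.

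**Lemma 2.3** *Let $K\ge1$ be an integer and $0<\delta<1$. Suppose that*
$$|P_S(z)|\le K^{-2K}\delta^{K^2}\qquad\text{for all }z\in[0,1]\text{ and all }S\text{ of size }K.\tag{2.2}$$
*Then $[x_{ij}]$ is $(K^3,\delta)$-covered.*

*Proof.* Let $S'$ be obtained from $S=I'\times J'$ by adding a new row $i$ and a new column $j$. Expand $P_{S'}$ as a sum over permutations. At $z=x_{ij}$, every term whose permutation avoids the position $(i,j)$ vanishes. The remaining terms give
$$P_{S'}(x_{ij})=\pm P_S(x_{ij})\prod_{\alpha\in I'}(x_{ij}-x_{\alpha j})\prod_{\beta\in J'}(x_{ij}-x_{i\beta}).\tag{2.3}$$

For $S$ of size $\nu\le K$, put $W_S=K^{2\nu}\delta^{-\nu^2}P_S$, and let $U(z)$ be the maximum of all the $|W_S(z)|$. We have $W_\emptyset=1$, whereas (2.2) gives $|W_S|\le1$ on $[0,1]$ for size $K$. Hence, for $z\in[0,1]$, we have $U(z)\ge1$, and the maximum is attained at a size smaller than $K$.

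The $W_S$ of size smaller than $K$ span a space of dimension $M\le K^2$. Among them, choose a basis $W_{S_1},\dots,W_{S_M}$ whose determinant, in fixed coordinates on this space, has the largest modulus. By Cramer's rule, every $W_S$ of size smaller than $K$ has coefficients of modulus at most 1 in this basis. Therefore
$$U(z)\le K^2\max_{\mu\le M}|W_{S_\mu}(z)|,\qquad z\in[0,1].\tag{2.4}$$
Let $I_0$ and $J_0$ consist of all rows and all columns of $S_1,\dots,S_M$. Each has at most $K^3$ elements.

Suppose that some entry $z=x_{ij}$ is not $\delta$-covered. In particular, $i\notin I_0$ and $j\notin J_0$. By (2.4), some $S=S_\mu$, of size $\nu<K$, satisfies $|W_S(z)|\ge U(z)/K^2$. Add the row $i$ and the column $j$ to $S$. Each of the $2\nu$ differences in (2.3) has modulus greater than $\delta$, so
$$|W_{S'}(z)|\ge K^2\delta^{-2\nu-1}\,\delta^{2\nu}\,|W_S(z)|\ge U(z)/\delta>U(z).$$
This contradicts the definition of $U$. ∎

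To verify (2.2), we move the poles of (1.1) and (1.2) into the domain. We need the Remez inequality in the form due to Brudnyi and Ganzburg [3]. If $V\subset\mathbb R^m$ is a convex body, $E\subset V$ has positive measure, and $P$ is a real polynomial of degree at most $\nu$, then
$$\max_V|P|\le\big(4m|V|/|E|\big)^{\nu}\sup_E|P|.\tag{2.5}$$
From now on, $F_a$ denotes either of the families (1.1), (1.2).

**Lemma 2.4** *Let $[\mathbf x_{ij}]$ be a finite matrix of points in $[0,1]^d$, let $\rho\ge1$ be an integer, and let $\tau>0$. Suppose that, for all $a$ in a set $E$ of measure at least $\eta>0$, the matrix $[F_a(\mathbf x_{ij})]$ is entrywise within $\tau$ of a matrix of rank at most $\rho$. Then, for every $k$, the matrix $[x_{ij}]$ of $k$-th coordinates is $(8\rho^3,\delta)$-covered, where*
$$\delta=2000\,d^2\eta^{-1}\tau^{1/(4\rho)}.$$

*Proof.* The claim is trivial for $\delta\ge1$. Assume $\delta<1$, put $K=2\rho$, and fix $S$ of size $K$. For $a\in E$, all singular values of $[F_a(\mathbf x_{ij})]_S$ are at most $K$, and the last $\rho$ are at most $K\tau$. Thus
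$$\big|\det[F_a(\mathbf x_{ij})]_S\big|\le K^K\tau^\rho,\qquad a\in E.$$
We claim that, for a suitable matrix $[b_{ij}]$ independent of $S$,
$$|P_S(z)|\le(640d^2/\eta)^{K^2}K^K\tau^\rho,\qquad z\in[0,1].\tag{2.6}$$

For the family (1.1), write $f_a=1/\ell_a$ and take $b_{ij}=0$. The function
$$\Pi(a)=\det[f_a(\mathbf x_{ij})]_S\prod_{(i,j)\in S}\ell_a(\mathbf x_{ij})$$
is a polynomial in $a\in\mathbb R^{d+1}$ of degree at most $K^2$. On $E$ it is bounded by $4^{K^2}K^K\tau^\rho$. By (2.5), passing to the whole cube $[1,2]^{d+1}$ costs a factor $(4(d+1)/\eta)^{K^2}$.

Let $a^*$ have coordinates $a_0^*=z$, $a_k^*=-d$, and all others zero. Then $\Pi(a^*)=P_S(z)$. At least a fraction $1/(2d+3)$ of the segment from the centre of the cube to $a^*$ lies in the cube. Applying (2.5) on this segment costs a further factor $(4(2d+3))^{K^2}$. Since $64(d+1)(2d+3)\le640d^2$, we obtain (2.6).

For the family (1.2), Fubini's theorem gives a line parallel to the $a_k$-axis that meets $E$ in a set of length at least $\eta$. On this line, with $z=-a_k$, we have
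$$-d\,g_a(\mathbf x_{ij})=\frac1{z-x_{ij}}+b_{ij},$$
where $b_{ij}$ does not depend on $z$. Hence $|P_S|\le3^{K^2}(dK)^K\tau^\rho$ on a subset of $[-2,-1]$ of length at least $\eta$. Applying (2.5) on $[-2,1]$ costs a factor $(12/\eta)^{K^2}$, and (2.6) follows again.

Finally, $K^3\le3^K$ and $\rho=K^2/(4\rho)$. Therefore
$$K^{2K}|P_S(z)|\le\big(1920\,d^2\eta^{-1}\tau^{1/(4\rho)}\big)^{K^2}\le\delta^{K^2},$$
and Lemma 2.3 applies. ∎

### 2.3 From covered unfoldings to small grids

We now extend the second half of Proposition 1.1. Suppose that all but $H$ of the cuts are designated as *regular*. Write these as $c_1<\dots<c_{M-1}$, and put $c_0=0$, $c_M=D$. They divide an index into $M=D-H$ blocks, $\omega=(w_1,\dots,w_M)$. Exactly $H$ digits are not the first digit of their block. We call them the *inner digits*.

**Lemma 2.5** *(A) Suppose that, for every $k$, the unfolding of $X_k$ at every regular cut is $(T,\delta)$-covered, where $T\ge1$. Then the image of $X$ lies within max-distance $D\delta$ of a set of at most $q^H(qDT^2)^d$ points.*

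*(B) Let $\theta=1/(6dD)$, $t\ge1$ and $\delta>0$. Suppose instead that, in each of these unfoldings, at most $t$ rows and $t$ columns $\delta$-cover all but a fraction $2\theta$ of the entries. Then $X$ maps at least half of all indices into a union of at most $q^H(9qDt^2/\theta)^d$ cubes of side $\delta$.*

*Proof.* For a fixed coordinate $k$, let $I_s$ and $J_s$ be the covering prefixes and suffixes at the cut $c_s$. Let $I_0$ and $J_M$ each consist of the empty word.

(A) Fix $\omega$. Suppose that we have found $\alpha\in I_{s-1}$ with
$$|X_k(\alpha,w_s,\dots,w_M)-X_k(\omega)|\le(s-1)\delta .$$
This holds for $s=1$. If $s=M$, we stop. Otherwise we apply the covering at $c_s$ to the index $(\alpha,w_s,\dots,w_M)$. At the cost of an error $\delta$, we can replace either its suffix by some $\beta\in J_s$, or its prefix by some $\alpha'\in I_s$. In the first case we stop, and in the second we continue with $s+1$.

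When the process stops, $X_k(\omega)$ is within $D\delta$ of a value $X_k(\alpha,w_s,\beta)$ with $\alpha\in I_{s-1}$ and $\beta\in J_s$. Here $w_s$ is a block of the original index $\omega$. Once the inner digits of $\omega$ are given, this value is determined by $s$, $\alpha$, $\beta$ and the first digit of $w_s$. There are $q^H$ choices of inner digits, followed by at most $qDT^2$ choices for each of the $d$ coordinates.

(B) Let $\omega$ be uniformly distributed. With probability at least $1-2dD\theta$, it is covered at every regular cut for every $k$. Given $k$ and $s$, write $\omega=(u,w_s,v)$ and form the lists
$$\mathcal A_s=\{X_k(\alpha,w_s,v):\alpha\in I_{s-1}\},\qquad\mathcal B_s=\{X_k(u,w_s,\beta):\beta\in J_s\}.$$
Note that $\mathcal A_1=\mathcal B_M=\{X_k(\omega)\}$. For a covered $\omega$, take the least $s$ such that $X_k(\omega)$ is within $\delta$ of $\mathcal B_s$. Then it is also within $\delta$ of $\mathcal A_s$: for $s>1$ this follows from the covering at $c_{s-1}$.

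Divide $\mathbb R$ into cells $[j\delta,(j+1)\delta)$. Say that a list *marks* a cell if the cell contains a point within $\delta$ of the list. Each list marks at most $3t$ cells.

Now fix any $k$ and $s$, and condition on $w_s$. The lists $\mathcal A_s$ and $\mathcal B_s$ are independent, since one depends only on $v$ and the other only on $u$. Call a cell *heavy* if $\mathcal A_s$ marks it with conditional probability at least $\theta/(3t)$. There are at most $9t^2/\theta$ heavy cells. By independence, the probability that both lists mark a common cell that is not heavy is at most $(\theta/(3t))\cdot3t=\theta$.

Take a union bound over $k$ and $s$. With probability at least $1-3dD\theta=1/2$, every coordinate $X_k(\omega)$ lies in a cell that is heavy for $(k,s,w_s)$ for some $s$. Counting as in (A) proves the claim. ∎

### 2.4 Rank and storage bounds for function related tensors

Put
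$$\Lambda:=\log(qdDn).$$
The next theorem shows that a rank profile of the form $n/\ell$, as in the upper bound of [9], is unavoidable for every folding once $\ell$ exceeds a constant multiple of $\Lambda$, down to the resolution of the grid.

**Theorem 2.6** *There is an absolute constant $C$ with the following property. Let $X$ be an $h$-dense folding and $p=\infty$, or an $h$-spread folding and $p=2$. Then, for all $a$ outside a set of measure at most $1/(nD)$, and for every integer $1\le\rho\le n$,*
$$\#\{c:\ r^{(p)}_c(F_a\circ X,\varepsilon)>\rho\}\ \ge\ \frac d{\log q}\Big(\frac18\min\Big\{\frac n\rho,\ \log\frac1h\Big\}-C\Lambda\Big).\tag{2.7}$$

*Proof.* Fix $\rho$, and put $\eta=(nD)^{-2}$ and $T=8\rho^3$. Let $E_c$ be the closed set of parameters $a$ with $r_c^{(p)}(F_a\circ X,\varepsilon)\le\rho$. Call $c$ regular if $|E_c|\ge\eta$, and let $H$ be the number of other cuts.

We discard $E_c$ for every non-regular $c$, and do so for every $\rho\le n$. This removes measure at most $nD\eta=1/(nD)$. For the remaining $a$, the left side of (2.7) is at least $H$. It remains to bound $H$ from below.

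*The case $p=\infty$.* Lemma 2.4 applies at each regular cut, with $\tau=\varepsilon$ and $\delta=2000d^2\eta^{-1}e^{-n/(4\rho)}$. By Lemma 2.5(A) and $h$-density, the unit cube is covered by at most $q^H(qDT^2)^d$ cubes of side $2(h+D\delta)$. Comparing volumes gives
$$1\le q^H\big(2qDT^2(h+D\delta)\big)^d.$$
The quantities $\log T$ and $\log\eta^{-1}$ are $O(\Lambda)$. Hence
$$H\log q\ge d\big(\min\{n/(4\rho),\log h^{-1}\}-O(\Lambda)\big),$$
which implies (2.7).

*The case $p=2$.* We apply Lemma 2.4 to a random submatrix and then use a leave-one-out argument, as in sample compression [10]. Put
$$\theta=\frac1{6dD},\qquad t=\frac{2T}\theta,\qquad\tau=t\varepsilon\sqrt{2/\theta},\qquad\delta=\max\{h,\ 4000d^2\eta^{-1}\tau^{1/(4\rho)}\}.$$
At a regular cut $c$, sample $t$ rows and $t$ columns independently and uniformly. Let $e(a)$ be the unnormalized Frobenius distance from the sampled $t\times t$ matrix of $F_a\circ X$ to the matrices of rank at most $\rho$. For $a\in E_c$, restricting an approximant to the sample shows that $\mathbb E\,e(a)^2\le t^2\varepsilon^2$.

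By Markov's inequality, with probability at least $1-\theta$ the mean of $e(a)^2$ over $E_c$ is at most $t^2\varepsilon^2/\theta$. In that event, $e(a)\le\tau$ on a set of measure at least $\eta/2$. By Lemma 2.4, the sampled matrix of each $X_k$ is then $(T,\delta)$-covered.

Fix $k$. At most a fraction $2T/t=\theta$ of the sampled positions lie in a covering row or column. Every other position is $\delta$-covered by sampled rows and columns different from its own. By exchangeability, the position $(t,t)$ is $\delta$-covered by the first $t-1$ rows and columns with probability at least $1-2\theta$. The last row and column are independent of these. Hence some fixed choice of the first $t-1$ rows and columns $\delta$-covers all but a fraction $2\theta$ of the full unfolding of $X_k$.

Lemma 2.5(B) and the $h$-spread property now give
$$\tfrac12\le q^H(9qDt^2/\theta)^d(9\delta)^{d/2}.$$
Here $\log t$ and $\log\theta^{-1}$ are $O(\Lambda)$, and
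$$\log\delta^{-1}\ge\min\{n/(4\rho),\log h^{-1}\}-O(\Lambda).$$
Taking logarithms proves (2.7). ∎

**Corollary 2.7** *Let $C_0=8(C+1)$. In the setting of Theorem 2.6, assume that $\min\{n,\log h^{-1}\}\ge C_0\Lambda$, and put $R_*=n/(C_0\Lambda)$. For all $a$ outside a set of measure at most $1/(nD)$, every tensor $Y$ with $\|F_a\circ X-Y\|_p\le\varepsilon$ has the following properties.*

*(A) Every TT representation of $Y$ has maximal rank at least $R_*$ and storage at least*
$$\frac{d\,n^2}{C_0^2\,\Lambda\log q}.$$

*(B) The canonical rank of $Y$ is at least $R_*$, and every TC representation of $Y$ has maximal rank at least $\sqrt{R_*}$.*

*Proof.* Let $\rho_c$ be the unfolding ranks of $Y$, with $\rho_0=\rho_D=1$. Taking $\rho=\lfloor R_*\rfloor$ in (2.7) shows that $\rho_c>R_*$ for at least $d\Lambda/\log q$ cuts. Since $\rho_c\le q\rho_{c-1}$, the TT storage is at least $\sum_c\rho_c^2$. This proves (A). For (B), each $\rho_c$ is bounded by the canonical rank and by the square of the maximal TC rank. ∎

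**Example 2.** The function $-1/\log u$ is analytic near $[e^{-4},e^{-1}]$. Polynomial approximation in $u=e^{-y}$ therefore gives an $\varepsilon$-approximation of $1/y$ on $[1,4]$ by $O(n)$ exponentials. As in [8, Lemma 2.12], the dyadic folding of (1.1) has canonical storage $O(dn\log N)$. By Corollary 2.7(B), no admissible folding with the same mode sizes can improve this bound by more than a factor $O(\Lambda)$ over the family. For fixed $d$ and $\varepsilon=N^{-\gamma}$, that factor is $O(\log\log\varepsilon^{-1})$.

## 3 Optimal foldings

In §§3.1 and 3.2 we take $q=2$, $N=2^L$, $D=dL$, and the equidistant grid $\{j/N:0\le j<N\}^d$. The dyadic folding lists the binary digits of $x_1$ from coarse to fine, then those of $x_2$, and so on. For $\varphi(x)=1/(a+x)$ with $a\ge1$, we use the estimate
$$|\varphi^{(m)}(x)|/m!\le1,\qquad x\ge0,\quad m\ge0.\tag{3.1}$$

### 3.1 The dyadic folding has optimal storage

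The following upper bound is a direct consequence of the rank decay observed in [9]. We include its short proof.

**Lemma 3.1** *In the dyadic folding, every $g_a$ has a TT approximation with max-norm error at most $\varepsilon$ and storage $O(dL+dn^2/\log n)$.*

*Proof.* First let $d=1$, and put $L_0=\lceil\log_2(2/\varepsilon)\rceil$. Ignoring any digits after the first $L_0$ causes an error of at most $\varepsilon/2$.

At the cut $\ell$ of the remaining tensor, write $x=u+v$, where $u$ depends on the prefix and $0\le v<2^{-\ell}$ depends on the suffix. By (3.1), the Taylor polynomial in $v$ with $\lceil2L_0/\ell\rceil$ terms has error at most $2^{-2L_0}$. The unfolding has $2^\ell$ rows, so it is within Frobenius distance $2^{-3L_0/2}$ of a matrix of rank at most
$$r_\ell=\min\{2^\ell,\lceil2L_0/\ell\rceil\}.$$

The TT-SVD theorem [15, Theorem 2.2] gives one tensor with all these rank bounds, whose squared Frobenius error is at most the sum of the squared distances. Its max-norm error is thus at most $\sqrt{L_0}\,2^{-3L_0/2}\le\varepsilon/2$. Splitting the sum at $\ell=\frac12\log_2L_0$ gives $\sum r_\ell^2=O(L_0^2/\log L_0)$. The ignored digits need only $1\times1$ matrices.

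For $d>1$, approximate each summand of (1.2) in this way. At any cut, the summands lying entirely on one side of it add at most 2 to the rank in total. ∎

**Theorem 3.2** *Fix $\kappa,\gamma>0$. Let $d\le n^\kappa$ and $N\ge\varepsilon^{-1/\gamma}$, and let $\varepsilon$ be sufficiently small in terms of $\kappa$ and $\gamma$. Denote by $\mathcal S(X,a)$ the least TT storage of an $\varepsilon$-approximation to $g_a\circ X$, in either of the two norms. Then*
$$\min_X\ \max_{a\in[1,2]^d}\mathcal S(X,a)\ \asymp\ d\log N+\frac{d\log^2\varepsilon^{-1}}{\log\log\varepsilon^{-1}},$$
*where $X$ ranges over all bijections from $\{0,1\}^{dL}$ onto the grid, and the constants depend only on $\kappa$. The same holds if $X$ ranges over all $N^{-1/2}$-dense ($p=\infty$) or $N^{-1/2}$-spread ($p=2$) foldings of $\{0,1\}^{dL}$.*

*Proof.* The upper bound is Lemma 3.1. Every representation has storage at least $2dL$, which proves the lower bound when $L>n^2$.

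If $L\le n^2$, then $\Lambda=O_\kappa(\log n)$. For $h=N^{-1/2}$ we have $\log h^{-1}\ge n/(2\gamma)$. Hence Corollary 2.7(A) applies for small $\varepsilon$ and supplies the second term. ∎

### 3.2 A folding with smaller maximal rank

The lower bound $R_*$ decreases as the number of modes grows. This reflects a real possibility: spare digits can select a short subinterval through the *position* at which a pattern first occurs. A tensor train can detect this position with very small rank.

**Theorem 3.3** *Let $d=1$ and $N=2^L\ge\varepsilon^{-2}$, with $\varepsilon$ sufficiently small.*

*(A) There is a bijective folding of the equidistant grid in which every function $1/(a+x)$, $a\in[1,2]$, has a max-norm $\varepsilon$-approximation with TT ranks at most*
$$(1+o(1))\frac n{\log(nL)}+3.$$
*Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in $L$.*

*(B) The least worst-case maximal TT rank for this family, over all bijective foldings of the grid, has order $1+n/\log(nL)$.*

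*Proof.* (A) Put $\lambda=\log(nL)$ and
$$b=\lfloor\log_2(L/\lambda^3)\rfloor,\qquad\ell=\max\{0,\lfloor\log_2(n/\lambda^2)\rfloor\},\qquad u=b+\ell.$$
Since $L\ge n$, we have $b\ge1$ for small $\varepsilon$. Moreover, $u\log2=\lambda-O(\log\lambda)$.

Divide the first $L_1=u^22^b=O(L/\lambda)$ digits into $u2^b$ groups of length $u$. The number of remaining digits is $L_2=L-L_1\ge\log_2(2/\varepsilon)$. Let $y\in[0,1)$ be the binary fraction that they form.

Call a group *flagged* if its first $b$ digits all equal 1. The *class* of an index consists of the position of its first flagged group and the last $\ell$ digits of that group. Indices without a flagged group form one further class. Each class $\sigma$ contains a fraction $p_\sigma\le2^{-u}$ of the indices. For the last class, this follows from $(1-2^{-b})^{u2^b}\le e^{-u}$.

Sort the indices first by class and then by $y$, breaking ties arbitrarily, and assign the grid points in this order. Within a class, all values of $y$ occur equally often. Therefore
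$$0\le X(\omega)-x_\sigma-p_\sigma y<2^{-L_2}\le\varepsilon/2,$$
where $x_\sigma$ is the first grid point of the class of $\omega$. Put $m=\lceil u^{-1}\log_2(2/\varepsilon)\rceil$ and
$$Y(\omega)=\sum_{j<m}\frac{\varphi^{(j)}(x_\sigma)}{j!}\,(p_\sigma y)^j.$$
By (3.1), $\|\varphi\circ X-Y\|_\infty\le\varepsilon/2+2^{-um}\le\varepsilon$.

Consider any unfolding of $Y$. If a prefix determines the class, its row is a polynomial of degree less than $m$ in the unread part of $y$. These rows span a space of dimension at most $m$.

For any other prefix, the row depends only on the state of the current group. Either a zero has already excluded its flag, or the group is described by those of its last $\ell$ digits that have been read. There are at most $2^\ell+1$ such states at a given cut. All unfolding ranks are therefore at most
$$m+2^\ell+1\le(1+o(1))\,n/\lambda+3.$$

(B) The upper bound follows from (A). For the lower bound, take $h=1/N$ and note that $\Lambda=\log(2nL)$. For small $\varepsilon$ we have $\log h^{-1}\ge C_0\Lambda$. Corollary 2.7 applies if $n\ge C_0\Lambda$. Otherwise the trivial lower bound 1 suffices. ∎

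**Remark 3.4** *The dyadic folding requires rank $(1-o(1))\,n/\log n$ in the max-norm for every $a\in[1,2]$.* To see this, fix $\zeta\in(0,1)$, put $K=\lfloor(1-\zeta)n/\log n\rfloor$, and choose the cut $\ell$ with $K\le2^\ell<2K$. Its unfolding contains the Cauchy matrix $[1/(a+u_i+v_j)]$, where $u_i=i2^{-\ell}$, $v_j=j4^{-\ell}$ and $0\le i,j<K$. The entries of its inverse have modulus
$$\frac{\prod_k(a+u_i+v_k)(a+u_k+v_j)}{(a+u_i+v_j)\prod_{k\ne i}|u_i-u_k|\prod_{k\ne j}|v_j-v_k|}\le\frac{36^K\,8^{\ell K}}{((K-1)!)^2}=K^Ke^{O(K)}.$$
Since $\varepsilon K^{K+2}e^{O(K)}\to0$, the matrix remains invertible under entrywise perturbations of size $\varepsilon$.

As $L\ge n$, the folding of Theorem 3.3 thus gains a factor of at least $2-o(1)$. The gain is unbounded when $\log L/\log n\to\infty$.

### 3.3 Polynomial vectors on arbitrary grids

For polynomials of degree $m$, [8] gives the rank bounds $m+1$ on equidistant grids and $2m+1$ on Chebyshev grids. The first of these is the best possible on large grids.

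**Proposition 3.5** *Let $X:Q^D\to[0,1]$ and $m\ge2$.*

*(A) If $X$ takes more than $qDm^6$ values, then $P\circ X$ has TT rank greater than $m/4$ for some polynomial $P$ of degree at most $m$.*

*(B) There is a number $D_0(m)$ such that, if $X$ is injective and $D\ge D_0(m)$, then $P\circ X$ has TT rank at least $m+1$ for some such $P$.*

*Proof.* (A) Suppose that all these tensors have TT ranks at most $\rho=\lfloor(m+2)/4\rfloor$, and put $K=2\rho\le m$. As $z\to\infty$, the function $1/(z-x)$ differs by $O(z^{-m-2})$ from a polynomial of degree $m$ in $x$. Hence any $K\times K$ submatrix of an unfolding of $1/(z-X)$ has $\rho$ singular values $O(z^{-1})$ and $\rho$ singular values $O(z^{-m-2})$.

With $b_{ij}=0$ in (2.1), we obtain
$$P_S(z)=O(z^{4\rho^2-\rho(m+3)})\to0,$$
so $P_S\equiv0$. Lemmas 2.3 and 2.5(A) now apply with $H=0$ and every $\delta\in(0,1)$. Letting $\delta\to0$ shows that $X$ takes at most $qDK^6$ values, a contradiction.

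(B) Suppose otherwise. The middle cuts then give arbitrarily large square matrices $[x_{ij}]$ with distinct entries such that $\operatorname{rank}[P(x_{ij})]\le m$ for all $P$ of degree at most $m$. This rank condition is a system of polynomial equations in the entries, with integer coefficients. By the compactness theorem of first-order logic, there is a countably infinite matrix with the same properties over a field of characteristic zero. Its entries generate a countable field, which we embed in $\mathbb C$.

Taking $P(x)=x$, we can write $x_{ij}=\xi(u_i,v_j)$, where $\xi(u,v)=u^Tv$ and $u_i,v_j\in\mathbb C^m$. The rank condition persists for rows and columns taken from the Zariski closures of $\{u_i\}$ and $\{v_j\}$. Choose irreducible components $U$ and $V$ of these closures that contain at least two of the $u_i$ and two of the $v_j$, respectively.

The entries are distinct, so $\xi$ depends on both arguments on $U\times V$. Each of its two partial differentials is therefore nonzero on a dense open subset of the smooth locus. At a point where both are nonzero, choose analytic arcs in $U$ and $V$ along which
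$$\xi(u(s),v(t))=\xi_0+s+t+O(|s|^2+|t|^2).$$
The matrices
$$\big[\tau^{-m}\big(\xi(u(i\tau),v(j\tau))-\xi_0\big)^m\big]_{i,j=0}^m$$
are singular, and they converge to $[(i+j)^m]_{i,j=0}^m$ as $\tau\to0$. By the binomial formula, the limit is a product of two invertible Vandermonde matrices and an invertible antidiagonal matrix. This is a contradiction. ∎

## 4 Conclusions

The suggestion in [8] that the cost $O(d\log^2\varepsilon^{-1})$ is nearly optimal holds for the families (1.1) and (1.2), in both the TT and the canonical formats. Take $\varepsilon=N^{-\gamma}$ and $d$ polynomially bounded in $\log\varepsilon^{-1}$. Then no binary folding of an admissible $N^d$-point grid, fixed for the family, saves more than a factor $O(\log\log\varepsilon^{-1})$. For (1.2), the dyadic TT format already achieves this saving. In one dimension other foldings do lower the maximal rank, and Theorem 3.3 determines the possible gain up to a constant.

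Our storage bounds count all core entries, so they do not address sparse or shared cores. We have not determined the sharp constant in Theorem 3.3, nor whether some folding saves the factor $\log\log\varepsilon^{-1}$ in the canonical format.
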